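\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{assu}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Fl}{\mathsf{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\bP}{\bm{P}}
\newcommand{\Phat}{\hat{\bm{P}}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\I}{\bm{I}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
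\newcommand{\bv}{\bm{v}}
\newcommand{\by}{\bm{y}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\bxi}{\bm{\xi}}

\begin{document}

\title{The Error Floor of PCA in Independent Non-Isotropic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how accurately a principal subspace can be recovered when the true data are bounded and the noise is independent of them, but has an unknown distribution and an unknown covariance. Let $\sigma^2$ be the noise-to-signal ratio. The guarantee of Vaswani and Narayanamurthy contains a term of order $\sigma^2$ that does not decay with the number of samples. We find, up to numerical constants, the smallest such term that any estimator can have. For a fixed subspace dimension it is of order $\sigma^3$ when the effective noise dimension exceeds $C\sigma^{-2}\log^2(1/\sigma)$, and it is exactly zero when that dimension is below $c\sigma^{-2}\log^2(1/\sigma)$. For subspace dimension $r$ and unrestricted noise amplitude it is of order $\min(\sigma^2,\sqrt r\,\sigma^3)$. The lower bound comes from two models with different subspaces whose observations have exactly the same law. We also give a finite sample guarantee that improves on the $\sigma^2$ term, and show that such an improvement can require exponentially many samples in $r$.
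\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) estimates the low-dimensional subspace that contains a signal from noisy observations of it. If the noise is isotropic, its error tends to zero as samples accumulate. If not, the noise tilts the leading eigenvectors of the covariance matrix, and the error settles at a positive level, an {\em error floor}.

Vaswani and Narayanamurthy \cite{vn} bounded this floor in their finite sample analysis of PCA in non-isotropic and data-dependent noise. Their main setting has {\em bounded} signal and noise, which they argue is more realistic than Gaussianity. They use boundedness only to obtain concentration, and they do not address whether another estimator could have a lower floor.

We show that, when the noise is independent of the signal, boundedness changes the floor itself. The two amplitude parameters of \cite{vn}, together with the noise-to-signal ratio and the subspace dimension, determine how far it can be lowered.

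{\em Notation. }
A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $\ii=\sqrt{-1}$. For $n\times r$ matrices with orthonormal columns (basis matrices), $\SE(\Phat,\bP):=\|(\I-\Phat\Phat')\bP\|$. This is a metric on $r$-dimensional subspaces. Bounds on random variables hold almost surely. Unless stated otherwise, $c$ and $C$ are positive numerical constants that may change between occurrences.

{\em Problem Setting. }
We observe independent and identically distributed vectors
\begin{equation}\label{model}
\by_t=\bl_t+\bv_t,\qquad \bl_t=\bP\ba_t,\qquad t=1,\dots,\alpha,
\end{equation}
where $\bP$ is an $n\times r$ basis matrix and $\bv_t$ is independent of $\ba_t$. We wish to recover $\Span(\bP)$. The entries of $\bv_t$ may depend on each other in any way, and so may those of $\ba_t$. This is the model of \cite{vn} without the data-dependent component, and with ``uncorrelated'' strengthened to ``independent''. Our lower bounds therefore apply to their full model as well.

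{\em The SVD solution. }
Let $\lambda^-$ be the smallest signal eigenvalue, $\lambda_v^+$ the largest noise eigenvalue, and $\sigma^2=\lambda_v^+/\lambda^-$. As $\alpha\to\infty$, the bound of \cite[Corollary 2.7]{vn} for the singular value decomposition (SVD) tends to a limit whose worst case is of order $\sigma^2$. The SVD does make this error. For example, take $\bP=(1,0)'$, $a_t=\pm1$ and $\bv_t=\pm\sigma(1,1)'/\sqrt2$ with independent fair signs. The top eigenvector of $\E[\by_t\by_t']$ then makes the angle $\frac12\arctan\sigma^2$ with $\bP$.

{\em Related Work. }
The methods known to us that remove this bias need structure in the noise, such as a diagonal covariance \cite{hetero}, independent or jointly Gaussian entries \cite{reiersol,benmoshe}, independent blocks \cite{gassiat}, or symmetry \cite{nghiem}. Sec.~\ref{related} compares them with our results.

{\em Contributions. }
Theorem \ref{main} gives the order of the floor, over all estimators, as a function of all model parameters. Three facts follow from it.
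(a) For fixed $r$, the floor is the $3/2$ power of the noise-to-signal ratio. The upper bound uses only two moments of the noise, and the lower bound holds for bounded noise.
(b) The floor drops from this value to exactly zero when the effective noise dimension decreases by a constant factor across a threshold.
(c) With unrestricted noise amplitude, the floor of the SVD is of optimal order if and only if $r\lambda_v^+$ is at least of order $\lambda^-$.

Theorem \ref{finite} gives an estimator with a finite sample guarantee that goes below the floor of the SVD. Its sample complexity is exponential in $r$, and Theorem \ref{explow} shows that this cannot be avoided.

{\em Paper Organization. }
Sec.~\ref{results} contains the results and Sec.~\ref{related} discusses earlier work. Sec.~\ref{app} gives a consequence for regression, and Sec.~\ref{concl} concludes. Complete proofs are in the appendices.

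\section{Main Results}\label{results}

After stating the assumptions, we describe two special cases, then the general result, and then the finite sample results.

\subsection{Basic assumptions}

Fix integers $n>r\ge1$ and parameters $\eta\ge2$, $\lambda^->0$, $\lambda_v^+>0$ and $r_v\in[1,\infty]$. A {\em model} $\cM$ consists of $\bP$, the law of $\ba$, and the law of $\bv$.

\begin{assu}[Bounded signal, independent noise]\label{assu}
The vectors $\ba$ and $\bv$ are independent and have mean zero. The covariance $\Lam$ of $\ba$ is diagonal, with entries $\lambda_j\ge\lambda^-$, and $a_j^2\le\eta\lambda_j$ for every $j$. The covariance $\Sig_v$ of $\bv$ satisfies $\|\Sig_v\|\le\lambda_v^+$, and $\|\bv\|^2\le r_v\lambda_v^+$.
\end{assu}

Let $\cC$ be the class of all such models. The amplitude conditions are those of \cite[Assumption 2.4]{vn}, where $r_v$ is called the effective noise dimension. We treat $\lambda^-$ and $\lambda_v^+$ as bounds, and we do not restrict the condition number of $\Lam$. The results hold for every $n>r$, so the requirement $r_v\le Cn$ of \cite{vn} can be met, for finite $r_v$, by taking $n$ large.

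\begin{definition}\label{defs}
Let
\[
\sigma^2:=\frac{\lambda_v^+}{\lambda^-},\qquad L:=\log\frac1\sigma,\qquad d:=\eta r,\qquad R:=\sigma\sqrt{r_v},\qquad B:=\min(\sqrt d,R).
\]
The error floor is
\[
\Fl:=\sup\big\{\SE(\tilde\bP,\bP):\ \cM,\tilde\cM\in\cC\text{ give the same law to }\by\big\}.
\]
We assume throughout that $\sigma$ is below a small numerical constant.
\end{definition}

Thus $R$ is the noise amplitude in units of the weakest signal standard deviation.

\begin{remark}[Meaning of the floor]
If two models give the same law to $\by$, then for every $\alpha$, every estimator has error at least $\SE(\tilde\bP,\bP)/2$ with probability at least $1/2$ under one of them.

Conversely, suppose that $r_v<\infty$ and that an upper bound on $\|\Lam\|$ is imposed. The class is then compact for weak convergence, and the law of $\by$ depends continuously on the model. Hence, for each $\epsilon>0$, models with sufficiently close laws of $\by$ have subspaces within $\Fl+\epsilon$. Fitting a model to the empirical law in the Wasserstein distance therefore achieves error $\Fl+\epsilon$ with probability tending to one.
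\end{remark}

\subsection{Results for two special cases}

\begin{corollary}[Fixed subspace dimension]\label{cor1}
With constants $c,C$ that depend only on $\eta r$,
\[
\Fl=0\quad\text{if } r_v\le c\,\frac{L^2}{\sigma^2},
\qquad\qquad
c\,\sigma^3\le\Fl\le C\sigma^3\quad\text{if } r_v\ge C\,\frac{L^2}{\sigma^2}.
\]
\end{corollary}

\begin{proof}[Proof Outline]
This follows from Theorem \ref{main} below. The exponent $3$ arises as follows. Take an asymmetric two-valued signal, and noise of width $\sigma$ across the subspace. Tilting the subspace by $\delta$ changes the density of $\by$ by a relative amount $\delta/\sigma$. We can undo this change by a signed correction to the noise law, but the correction sits at distances of order one along the subspace. The corrected law is nonnegative if the noise already has mass of order $\delta/\sigma$ there. The variance bound permits mass $\sigma^2$, which allows $\delta\approx\sigma^3$.

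The threshold comes from complex zeros. The characteristic function of a bounded signal has a zero near the origin. If the subspace is ambiguous, this must also be a zero of the characteristic function of the noise. For noise of variance $\sigma^2$, that requires an amplitude of order $\log(1/\sigma)$.
\end{proof}

\begin{corollary}[No bound on the noise amplitude]\label{cor2}
If $r_v=\infty$, then $\Fl$ is within numerical constants of $\sigma^2\min(1,\sigma\sqrt{\eta r})$.
\end{corollary}

\subsection{The general result}

\begin{theorem}\label{main}
There are numerical constants $c,C$ for which the following hold.
\begin{enumerate}
\item For all parameter values, $\Fl\le C\min(\sigma^2,B\sigma^3)$.
\item If $RB\le cL$, then $\Fl=0$.
\item If $RB\ge CL$, then $\Fl\ge c\min(\sigma^2,B\sigma^3)$. This is witnessed by two models that have $\Lam=\lambda^-\I$ and the same law of $\ba$.
\end{enumerate}
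\end{theorem}

\noindent{\em Proof.} Part 3 is proved in Appendix \ref{lower}, and parts 1 and 2 in Appendix \ref{upper}.

\medskip
In terms of the effective noise dimension, the threshold is of order $\sigma^{-2}(L+L^2/d)$. Above it, the floor is smaller than that of the SVD by a factor of order
\[
\min\big(1,\ \sigma\sqrt{\eta r},\ \sigma^2\sqrt{r_v}\big).
\]
By part 3, knowing the distribution of the signal coefficients does not help in the worst case.

\begin{remark}[Both hypotheses are needed]\label{both}
If Gaussian signal and noise are allowed, or if the noise is only uncorrelated with the signal and $r_v\ge2$, then the floor is at least $\sigma^2/4$. This is the classical rotational ambiguity of factor models. We recall it at the end of Appendix \ref{lower}.
\end{remark}

\subsection{Finite sample guarantees}

For $\cM\in\cC$, let $\Gam:=\bP\Lam\bP'+\lambda_v^+\I$ and
\[
\dist(\cM):=\sup_{\bxi\in\RR^n}\frac{\big|\frac1\alpha\sum_te^{\ii\bxi'\by_t}-\E_{\cM}[e^{\ii\bxi'\by}]\big|}{1+\bxi'\Gam\bxi}.
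\]
Let $\Phat$ be the basis matrix of a model that minimizes $\dist$ over $\cC$ to within $\alpha^{-1/2}$. By separability of $C_0(\RR^n)$, the search can be restricted to a fixed countable subfamily, so a measurable choice exists. This estimator uses the parameters of $\cC$, and we do not claim that it can be computed efficiently.

\begin{theorem}\label{finite}
Let Assumption \ref{assu} hold with $\sigma\sqrt d\le c$, and put $r_*:=\min(r_v,n)+\log n$. Each of the following holds with probability at least $1-n^{-10}$.
\begin{enumerate}
\item If $\alpha\ge e^{Cd}r_*$, then
\[
\SE(\Phat,\bP)\le C\sqrt d\,\sigma^3+e^{Cd}\,\sigma\sqrt{\frac{r_*}{\alpha}}.
\]
\item If $24R\sqrt d\le\log\frac1{\sigma\sqrt d}$ and $\alpha\ge e^{C(d+R\sqrt d)}r_*$, then
\[
\SE(\Phat,\bP)\le e^{C(d+R\sqrt d)}\,\sigma\sqrt{\frac{r_*}{\alpha}}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{explow}
If $\alpha\le\frac1{24}\exp\big(\min(d,r_v)/192\big)$, then for every estimator there is a model in $\cC$, with $\Lam=\lambda^-\I$, under which its error is at least $\sigma^2/8$ with probability at least $1/3$.
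\end{theorem}

\noindent{\em Proof.} See Appendix \ref{finiteproof} for Theorem \ref{finite} and Appendix \ref{lower} for Theorem \ref{explow}.

\medskip
{\em Sample complexity. }
Fix $\eta r$, let $\sigma$ be small, and let $r_v\le\sigma^{-2}$. Part 2 of Theorem \ref{finite} then gives error $O(\sigma\sqrt{(r_v+\log n)/\alpha})$ for every noise covariance and every condition number. This is at most the order of the sampling term in \cite[Corollary 2.7]{vn}, and the bias term has disappeared.

Now let $r$ grow, with $r_v\ge d$ and $\sigma\sqrt d\le c$. To reach error $\sigma^2/10$, it suffices to have $e^{Cd}r_*/\sigma^2$ samples, and it is necessary to have $e^{cd}/24$. So when $n$ and $1/\sigma$ are polynomial in $r$, going below the floor of the SVD by a large constant factor costs $e^{\Theta(\eta r)}$ samples. This is so even when $\Fl=0$.

\section{Discussion of Related Work}\label{related}

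{\em Discussion of \cite{vn,nv,hetero}. }
The guarantees in \cite{vn} and its sequel \cite{nv} concern the SVD and have a worst-case floor of order $\sigma^2$. The negative example in \cite{vn} shows that the SVD fails when the noise is stronger than the signal. It does not constrain other estimators. Heteroskedastic PCA \cite{hetero} removes the bias when $\Sig_v$ is diagonal and $\bP$ is incoherent. We assume neither.

{\em Discussion of \cite{reiersol,benmoshe,nghiem}. }
For $n=r+1$, \eqref{model} is the linear errors-in-variables model. Reiers{\o}l \cite{reiersol} and Ben-Moshe \cite{benmoshe} characterize its identifiability when the error entries are mutually independent or jointly Gaussian. In those cases only a Gaussian component of the signal can cause ambiguity. Nghiem, Byrd and Potgieter \cite{nghiem} assume symmetric errors and an asymmetric signal. Ben-Moshe observes that the identifying equation has many solutions when the errors are unrestricted. Theorem \ref{main} measures the resulting ambiguity. The use of second derivatives of the log characteristic function in Lemma \ref{reallem} is related to his method. Classical bounds on the slope, such as \cite{klepper,erickson}, use only covariances, which cannot locate the subspace to better than order $\sigma^2$ in our class.

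{\em Discussion of \cite{gassiat}. }
Gassiat, Le Corff and Leh\'ericy identify a light-tailed signal under unknown noise that consists of two independent blocks. They use entire characteristic functions, their zeros, and a contrast built on the empirical characteristic function. We use the same kind of tools. Without independent blocks identifiability can fail, and we determine when and by how much.

{\em Discussion of \cite{chesher,ez}. }
Small-noise expansions reduce a bias of order $\sigma^2$ to order $\sigma^3$ or below. They assume that higher noise moments scale like the corresponding powers of $\sigma$, and they do not give lower bounds for all estimators. Our $\sigma^3$ has a different source. No third moment is assumed, and the exponent cannot be improved.

{\em Discussion of \cite{linnik}. }
It is classical that a probability law can have several convolution factorizations, and that such examples can be built with a signed factor. Our example has this form. The new point is quantitative: the factors lie on different lines, and the angle, noise variance and noise amplitude are of optimal order simultaneously.

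\section{Application to regression with dependent measurement errors}\label{app}

Suppose that we observe $(x+v_1,\ \beta x+v_2)$, where $x$ is a centered bounded regressor and $(v_1,v_2)$ is independent of $x$. The two errors may be dependent, as happens when one instrument makes both measurements. This is \eqref{model} with $n=2$ and $r=1$, and $\SE$ is the sine of the angle between two regression lines.

A bounded regressor is not Gaussian, so under the classical assumptions of \cite{reiersol} the slope would be identified. Corollary \ref{cor1} shows what remains true for arbitrary errors. The slope is still identified if the error amplitude is at most $c\log(1/\sigma)$ signal standard deviations. At amplitude $C\log(1/\sigma)$, two lines at an angle of order $\sigma^3$ can generate identical data. This happens even for a two-valued regressor (take $k=1$ in Appendix \ref{lower}). No error distribution with the given variance creates an ambiguity of larger order.

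\section{Conclusions and Future Work}\label{concl}

For bounded signals in independent noise, the $\sigma^2$ term of \cite{vn} can be replaced by zero below a threshold on the effective noise dimension. Above the threshold it can be replaced by $\min(\sigma^2,B\sigma^3)$ and by nothing of smaller order.

We have not found the exact constant in the threshold. For growing $r$, Theorem \ref{finite} gives the rate $\alpha^{-1/2}$ in only part of the region where $\Fl=0$, and its bias term has $\sqrt d$ in place of $B$. It would also be useful to have a practical algorithm for small $r$, and to know how a small data-dependent noise component changes the upper bounds.

\appendix

\section{Proof of the Lower Bounds}\label{lower}

In all appendices we rescale so that $\lambda^-=1$. Then $\|\Sig_v\|\le\sigma^2$ and $\|\bv\|\le R$. We first build an example in the plane and then lift it to $\RR^n$.

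\begin{lem}\label{planar}
Let $k\ge1$ be an integer, $0<h\le1/(144k)$, and $J\sim\mathrm{Binomial}(k,1/3)$. There are random vectors $\bv^{(0)},\bv^{(1)}$ in $\RR^2$, independent of $J$, such that
\[
(J,0)+\bv^{(0)}\quad\text{and}\quad(J,hJ)+\bv^{(1)}\quad\text{have the same law.}
\]
The coordinates $(x,z)$ of either vector satisfy $\E x^2\le Ckh$, $\E z^2\le C$ and $|x|+|z|\le C(k+\log(1/h))$.
\end{lem}

\begin{proof}
We work with signed measures on $\RR^2$. Products are convolutions, $1$ is the unit mass at the origin, and $|\mu|$ is the variation of $\mu$. The norm $\|\mu\|_*:=\int(3/2)^{|x|+|z|}\,d|\mu|$ is submultiplicative.

Let $S$ be the mass $1/2$ at $(1,0)$ and $H$ the unit mass at $(0,h)$. The laws of $(J,0)$ and $(J,hJ)$, multiplied by $(3/2)^k$, are
\[
A_0:=(1+S)^k,\qquad A_1:=(1+SH)^k.
\]
Since $\|S\|_*=3/4$, the measure $1+S$ has an inverse of norm at most $4$. Put $Q:=S(1+S)^{-1}$ and $G:=|Q|=\sum_{j\ge1}S^j$. Then $G$ is a probability measure with $\int x^2dG=6$ and $\|G\|_*=3$. Moreover
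\[
A_1=A_0K,\qquad K:=\big(1+Q(H-1)\big)^k,
\]
and $K$ has total mass one.

{\em Step 1: unbounded noise. }
Let $\Phi$ be the probability measure on the line $x=0$ with density $g(z)=1/(\pi\cosh z)$. Note that $\|\Phi\|_*\le C$. For real $z$ and complex $w$ with $|w|\le1$,
\[
|\cosh(z+w)|\ge\cosh(z+\operatorname{Re}w)\cos(\operatorname{Im}w)\ge\tfrac16\cosh z.
\]
Cauchy's estimate gives $|g^{(j)}|\le6\,j!\,g$. Also $g(z-s)\le e^{|s|}g(z)$ for real $s$. For $j\ge1$, the density of $(H-1)^j\Phi$ is $(-1)^j\int_{[0,h]^j}g^{(j)}(z-s_1-\dots-s_j)\,ds$. Hence
\[
|(H-1)^j\Phi|\le6\,j!\,(he^h)^j\,\Phi\le j!\,(12h)^j\,\Phi.
\]
Set $\beta:=12kh\le1/12$. Expanding $K$ and using $\binom kj j!\le k^j$, we get
\begin{equation}\label{dom}
|(K-1)\Phi|\le\sum_{j\ge1}(\beta G)^j\,\Phi.
\end{equation}
The probability measure $N:=(1-2\beta)\sum_{j\ge0}(2\beta G)^j$ satisfies $\|N\|_*\le2$ and
\begin{equation}\label{absorb}
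N\sum_{j\ge1}(\beta G)^j=(1-2\beta)\sum_{j\ge1}(2^j-1)(\beta G)^j\le N.
\end{equation}
Define $U_1:=N\Phi$ and $U_0:=KU_1$. By \eqref{dom} and \eqref{absorb}, $|U_0-U_1|\le U_1$. So $U_0$ is a probability measure, $U_0\le2U_1$, and $A_0U_0=A_1U_1$. Since $\int x^2dG^j\le6j^2$, both measures satisfy
\begin{equation}\label{mom}
\int x^2dU_i\le12\sum_{j\ge1}j^2(2\beta)^j\le Ckh,\qquad\int z^2dU_i\le C.
\end{equation}

{\em Step 2: bounded noise. }
Truncating $U_0$ and $U_1$ separately would destroy the equality of laws, so we truncate their common signed factor. Let $Z:=A_0^{-1}U_1$. Then $U_1=A_0Z$, $U_0=A_1Z$ and $\|Z\|_*\le C4^k$. Let $Z_M$ be the restriction of $Z$ to $\{|x|+|z|\le M\}$, where $M\ge4k$. For $i=0,1$, the measure $A_i(Z-Z_M)$ has total variation at most $C6^k(2/3)^M$. Because $A_iZ\ge0$, the same bound holds for the mass of the negative part of $A_iZ_M$.

Let $W$ be the sum of these two negative parts, and put
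\[
V_0:=A_1(Z_M+W),\qquad V_1:=A_0(Z_M+W).
\]
Each $A_i$ is nonnegative and has a unit atom at the origin, so $A_iW\ge W$. Hence $V_0,V_1\ge0$. They have the same mass and satisfy $A_0V_0=A_1V_1$. They are supported in $\{|x|+|z|\le M+4k\}$, and $V_i-U_i$ has total variation at most $\epsilon:=C9^k(2/3)^M$.

Choose $M=C(k+\log(1/h))$ so that $4M^2\epsilon\le h$. Then the common mass is at least $1/2$, and the second moments exceed those in \eqref{mom} by at most $h$. Normalizing $V_0$ and $V_1$ gives the required laws.
\end{proof}

\begin{lem}\label{lift}
Let $X$ have mean zero and variance one, with $X^2\le\max(\eta,d/24)$. For $i=0,1$, let $\bp_i\in\RR^2$ be a unit vector. Let $\bv^{(i)}\in\RR^2$ be centered and independent of $X$, with $\E\|\bv^{(i)}\|^2\le\sigma^2$ and $\|\bv^{(i)}\|\le R$. Then there are two models in $\cC$, with $\Lam=\I$ and the same law of $\ba$, whose subspaces are at distance $|\sin\angle(\bp_0,\bp_1)|$. The total variation distance between their laws of $\by$ equals that between the laws of $X\bp_0+\bv^{(0)}$ and $X\bp_1+\bv^{(1)}$.
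\end{lem}

\begin{proof}
We choose a unit vector $\bu\in\RR^r$ and a centered random vector $\ba_\perp$ with covariance $\I-\bu\bu'$, independent of everything else, and set $\ba=X\bu+\ba_\perp$.

If $X^2\le\eta$, let $\bu$ be the first coordinate vector and let the other entries of $\ba_\perp$ be independent fair signs. Otherwise $r>24$ and $X^2\le d/24$. Let $m$ be the largest even integer not exceeding $r$, and let the first $m$ entries of $\bu$ equal $m^{-1/2}$. Let the first $m$ entries of $\ba_\perp$ be $\sqrt{1-1/m}$ times a uniformly random sign vector with sum zero. The remaining entry, if any, is an independent fair sign. Then $|a_j|\le1+\sqrt{\eta/12}\le\sqrt\eta$, because $\eta\ge2$.

Write $\RR^n=\RR^2\oplus\RR^{n-2}$ and put the noise in the first summand. Let $\bP_i$ send $\bu$ to $\bp_i$, and let it map $\bu^\perp$ into $\RR^{n-2}$ by an isometry that does not depend on $i$. The first component of $\by$ is $X\bp_i+\bv^{(i)}$. The second is independent of it and has the same law in both models.
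\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 3]
For constants $c_0\le1/144$ and $c_1\le1/48$ chosen below, apply Lemma \ref{planar} with
\[
h=c_0\sigma^2,\qquad k=\max\big(1,\lfloor c_1\min(B^2,\sigma^{-2})\rfloor\big).
\]
Apply the map $(x,z)\mapsto(3x/\sqrt{2k},\sqrt h\,z)$, and center the signals and the noises. The two sums had equal means, so their laws remain equal. The signals become $X(1,0)$ and $X(1,\delta)$, where
\[
X=\frac{3J-k}{\sqrt{2k}},\qquad\delta=\frac{\sqrt{2k}}3\,h^{3/2}<1.
\]
Here $X$ has variance one and $X^2\le2k\le\max(\eta,d/24)$. Next apply the shear that fixes $(1,0)$ and sends $(1,\delta)$ to $(\sqrt{1-\delta^2},\delta)$. It has norm at most $2$. The signal directions are now unit vectors, and the sine of their angle is $\delta$.

The noises satisfy $\E\|\bv^{(i)}\|^2\le Ch$, which is at most $\sigma^2$ for a small $c_0$. Since $h\le1/k$, they also satisfy $\|\bv^{(i)}\|\le C_1(\sqrt k+L/\sqrt k)$, where $C_1$ depends only on $c_0$. Take $c_1\le1/(4C_1^2)$. Using $k\ge\frac{c_1}2\min(B^2,\sigma^{-2})$ and $L\sigma\le1$, we get
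\[
C_1\sqrt k\le\max(C_1,R/2),\qquad C_1L/\sqrt k\le C_1\sqrt{2/c_1}\,\max(L/B,1).
\]
The hypothesis $RB\ge CL$ gives $L/B\le R/C$ and $R^2\ge C$. For large $C$, both right-hand sides are therefore at most $R/2$. Lemma \ref{lift} now gives $\Fl\ge\delta\ge c\min(B\sigma^3,\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explow}]
Let $\kappa^2=\min(d,r_v)/96$. Then $1\le\alpha\le e^{\kappa^2/2}/24$, so $\kappa>2$. Let $X$ and $Y$ be independent standard Gaussians, each conditioned on $[-\kappa,\kappa]$ and then rescaled to variance one. Then $|X|,|Y|\le2\kappa$. The law of $(X,Y)$ is within total variation distance $4e^{-\kappa^2/2}$ of a rotation invariant Gaussian law.

Let $\vartheta=\arcsin(\sigma/2)$ and $\mu=(\cos^2\vartheta+\sin^4\vartheta)^{1/2}\in[\sqrt3/2,1]$. Put
\[
\bp_\pm=\mu^{-1}(\cos\vartheta,\ \pm\sin^2\vartheta)',\qquad\bv^{\pm}=\mu^{-1}Y\sin\vartheta\,(\mp1,\ \cos\vartheta)'.
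\]
With $\bm O_\vartheta$ denoting rotation by $\vartheta$,
\begin{equation}\label{rot}
X\bp_\pm+\bv^\pm=\mu^{-1}\operatorname{diag}(1,\sin\vartheta)\,\bm O_{\pm\vartheta}\,(X,Y)'.
\end{equation}
These two laws are therefore within $8e^{-\kappa^2/2}$ of each other. Also $\|\bv^\pm\|\le\sigma|Y|\le R$ and $X^2\le d/24$. Lemma \ref{lift} gives two models whose subspaces are at distance $2\mu^{-2}\cos\vartheta\sin^2\vartheta\ge\sigma^2/4$, and whose laws for $\alpha$ samples are within $1/3$. No estimate is closer than $\sigma^2/8$ to both subspaces, so the two failure probabilities sum to at least $2/3$.
\end{proof}

Identity \eqref{rot} also gives Remark \ref{both}. For Gaussian $X,Y$ the two laws coincide. Alternatively, let $X,Y$ be independent fair signs in the ``$+$'' model, and use $\bm O_{2\vartheta}(X,Y)'$ in the ``$-$'' model. This vector has uncorrelated entries of variance one that are bounded by $\sqrt2$, and the two observations are identical.

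\section{Proof of the Upper Bounds on the Floor}\label{upper}

{\em Reduction to two dimensions. }
Let $\cM,\tilde\cM\in\cC$ have $\delta:=\SE(\tilde\bP,\bP)>0$. We do not yet assume that their laws agree. In any model of $\cC$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{amp}
|\bxi'\bl|\le\sum_j|(\bP'\bxi)_j|\sqrt{\eta\lambda_j}\le\sqrt{d\ \E(\bxi'\bl)^2}\qquad\text{for all }\bxi.
\end{equation}
Choose a unit vector $\bu_2\perp\Span(\tilde\bP)$ with $\|\bP'\bu_2\|=\delta$, and set
\[
\theta:=\big(\E(\bu_2'\bl)^2\big)^{1/2}\ge\delta,\qquad\bu_1:=\bP\bP'\bu_2/\theta,\qquad X:=\bu_1'\bl,\qquad\tilde X:=\bu_1'\tilde\bl.
\]
Then $\|\bu_1\|\le1$, $\bu_2'\bl=\theta X$ and $\bu_2'\tilde\bl=0$. The variable $X$ has mean zero and variance one, and $|X|\le\sqrt d$. It suffices to bound $\theta$.

Let $\varphi,\tilde\varphi$ be the characteristic functions of $X,\tilde X$. Let $\nu(s,\omega),\tilde\nu(s,\omega)$ be those of $\bv,\tilde\bv$ at $s\bu_1+\omega\bu_2$. At this point, the two characteristic functions of $\by$ differ by
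\[
\Err(s,\omega):=\varphi(s+\theta\omega)\nu(s,\omega)-\tilde\varphi(s)\tilde\nu(s,\omega).
\]
We can eliminate $\tilde\varphi$:
\[
\varphi(s+\theta\omega)\nu(s,\omega)\tilde\nu(s,0)-\varphi(s)\nu(s,0)\tilde\nu(s,\omega)=\Err(s,\omega)\tilde\nu(s,0)-\Err(s,0)\tilde\nu(s,\omega).
\]
Suppose that the four noise factors here are within $1/4$ of $1$, and that $|\Err(s,\omega)|,|\Err(s,0)|\le\Delta$. Then
\begin{equation}\label{shift}
|\varphi(s+\theta\omega)-\chi(s)\varphi(s)|\le5\Delta,\qquad\text{where}\quad\chi(s):=\frac{\nu(s,0)\,\tilde\nu(s,\omega)}{\nu(s,\omega)\,\tilde\nu(s,0)},\quad|\chi(s)|\ge\frac13.
\end{equation}

For real $s,\omega$ with $|s|,|\omega|\le1/(4\sigma)$, the variance bound gives $|\nu-1|\le1/8$, $|\partial_s\nu|\le\sigma$ and $|\partial_s^2\nu|\le\sigma^2$. So the condition on the noise factors holds there, and
\begin{equation}\label{curv}
\Big|\frac{d^2}{ds^2}\log|\chi(s)|\Big|\le12\sigma^2.
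\end{equation}
If $R<\infty$, then $\nu$ is entire, and for complex $s$ and real $\omega$,
\begin{equation}\label{cplx}
|\nu(s,\omega)-\nu(0,\omega)|\le\E|e^{\ii s\bu_1'\bv}-1|\le\sigma|s|e^{R|s|}.
\end{equation}
All bounds on $\nu$ also hold for $\tilde\nu$. Write $\omega_0:=\min(1/(4\sigma),1/\theta)$.

The next lemma shows that a large tilt would force $|\varphi|$ to decay like a Gaussian over a longer interval than boundedness of $X$ permits.

\begin{lem}\label{reallem}
Suppose that $|X|\le b$ and $\sigma b\le c$. Suppose also that $|\Err(s,\omega)|\le\Delta\le e^{-Cb^2}$ for all $0\le s\le4b$ and $0\le\omega\le\omega_0$. Then $\theta\le Cb\sigma^3+e^{Cb^2}\sigma\Delta$.
\end{lem}

\begin{proof}
Note that $b\ge1$. Let $\psi:=-\log|\varphi|$, which is even and nonnegative. The entire function $F(z)=\E e^{\ii z(X+b)}$ is bounded by one in the upper half-plane. It therefore satisfies the Poisson inequality \cite[Ch.~III]{koosis}
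\[
\log|F(\ii y)|\le\frac1\pi\int_\RR\frac{y\log|F(s)|}{s^2+y^2}\,ds,\qquad y>0.
\]
Convexity gives $F(\ii y)\ge e^{-by}$. Dividing by $y$ and letting $y\downarrow0$, we obtain
\begin{equation}\label{logint}
\int_\RR\frac{\psi(s)}{s^2}\,ds\le\pi b.
\end{equation}

Put
\[
T:=4b,\qquad s_0:=\frac1{40b},\qquad\epsilon:=30e^{T^2}\Delta,\qquad h:=\frac{40\epsilon}{s_0}+60\sigma^2T.
\]
The hypotheses ensure that $h\le s_0$, $\epsilon\le1$ and $T\le1/(4\sigma)$. It is enough to show that $\theta\le4\sigma h$. Suppose not, and take $\omega=h/\theta\le\omega_0$. Let $\gamma:=-\log|\chi|$. By \eqref{shift}, and since $|\log|1+w||\le2|w|$ for $|w|\le1/2$,
\begin{equation}\label{inc}
|\psi(s+h)-\psi(s)-\gamma(s)|\le\epsilon\qquad\text{whenever }0\le s\le T\text{ and }\psi(s)\le T^2.
\end{equation}

For $s\ge0$ we have $|\varphi(s)-1|\le s^2/2$, $|\frac{d}{ds}\varphi(s)|\le s$ and $|\frac{d^2}{ds^2}\varphi(s)+1|\le bs$. It follows that the second derivative of $\psi$ lies in $[0.9,1.1]$ on $[0,2s_0]$. Both $\psi$ and its first derivative vanish at $0$. Therefore $0.45s^2\le\psi(s)\le0.55s^2$ on this interval, and
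\[
\psi(s_0+h)-\psi(s_0)-\psi(h)=\mu hs_0\qquad\text{for some }\mu\in[0.9,1.1].
\]
Applying \eqref{inc} at $0$ and at $s_0$ gives $|\gamma(0)-\psi(h)|\le\epsilon$ and $|\gamma(s_0)-\gamma(0)-\mu hs_0|\le2\epsilon$.

By \eqref{curv}, at any $s\in[s_0,T]$, the function $\gamma$ differs from the affine function that agrees with it at $0$ and $s_0$ by at most $6\sigma^2sT$. If also $\psi(s)\le T^2$, then \eqref{inc} yields
\[
|\psi(s+h)-\psi(s)-\psi(h)-\mu hs|\le2\epsilon+\frac{2\epsilon s}{s_0}+6\sigma^2sT\le\frac{hs}{10}.
\]
So $\psi(s+h)-\psi(s)$ lies between $0.4$ and $0.6$ times $(s+h)^2-s^2$. Starting from $[0,2s_0]$ and advancing in steps of $h$, we conclude by induction that $0.4s^2\le\psi(s)\le0.6s^2$ on all of $[0,T]$. The integral in \eqref{logint} is then at least $0.8T=3.2b>\pi b$, a contradiction.
\end{proof}

If a random variable is bounded by $b$, its characteristic function is at most $e^{b|z|}$ in modulus. Jensen's formula on the circle of radius $ex$ then shows that it has at most $ebx$ zeros in $|z|\le x$, counted with multiplicity. We need the following partial converse.

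\begin{lem}\label{zeros}
Let $m(x)$ be the number of zeros of $\varphi$ in $|z|\le x$. If $m(x)\le ebx$ for all $x>0$, then $\varphi$ has a zero of modulus at most $2eb$, and $|X|\le9b$.
\end{lem}

\begin{proof}
The function $\varphi(z)\varphi(-z)=1-z^2+\cdots$ is even and of exponential type. By Hadamard's factorization theorem it equals $\prod_j(1-z^2/z_j^2)$, where the $z_j$ are the zeros of $\varphi$. Hence $\sum_jz_j^{-2}=1$. With $\rho:=\min_j|z_j|$,
\[
1\le\sum_j|z_j|^{-2}=2\int_\rho^\infty\frac{m(x)}{x^3}\,dx\le\frac{2eb}\rho.
\]
Next, let $X^*$ be an independent copy of $X$. For $y>0$,
\[
\log\E e^{y(X-X^*)}\le\sum_j\log\Big(1+\frac{y^2}{|z_j|^2}\Big)=\int_0^\infty\frac{2y^2m(x)}{x(x^2+y^2)}\,dx\le\pi eby.
\]
Letting $y\to\infty$ shows that the support of $X$ has diameter at most $\pi eb<9b$. Since $\E X=0$, we get $|X|\le9b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, parts 1 and 2]
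Suppose that the two models give the same law to $\by$, so that $\Err\equiv0$, and that $\delta>0$. Computing $\E[(\bu_1'\by)(\bu_2'\by)]$ in both models gives $\theta+\bu_1'\Sig_v\bu_2=\bu_1'\tilde\Sig_v\bu_2$. Hence $\theta\le2\sigma^2$.

Assume for the moment that $R<\infty$. We claim that {\em every zero of $\varphi$ is a zero of $\tilde\nu(\cdot,0)$ of at least the same order}. Let $\Psi(z,s):=\tilde\nu(s,(z-s)/\theta)$. By analytic continuation of $\Err\equiv0$,
\[
\varphi(z)\,\nu\big(s,(z-s)/\theta\big)=\tilde\varphi(s)\,\Psi(z,s)\qquad\text{on }\mathbb C^2.
\]
Let $z_0$ be a zero of $\varphi$ of order $j$. Then $\partial_z^i\Psi(z_0,s)=0$ for $i<j$ whenever $\tilde\varphi(s)\ne0$, and hence for all $s$ by continuity. So $\Psi(z,s)/(z-z_0)^j$ is entire. Setting $s=z$ proves the claim, since $\Psi(z,z)=\tilde\nu(z,0)$.

Because $|\bu_1'\tilde\bv|\le R$, the claim gives $m(x)\le eRx$. Because $|X|\le\sqrt d$, we also have $m(x)\le e\sqrt d\,x$. Thus $m(x)\le eBx$, and this remains true when $R=\infty$. Lemma \ref{zeros} gives $|X|\le9B$.

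If $9B\sigma\le c$, then Lemma \ref{reallem} with $b=9B$ and $\Delta=0$ gives $\theta\le CB\sigma^3$. Otherwise the same bound follows from $\theta\le2\sigma^2$. This proves part 1.

For part 2, $R$ is finite. By Lemma \ref{zeros} and the claim, $\tilde\nu(z_0,0)=0$ for some $|z_0|\le2eB$. We use \eqref{cplx} together with $2B\le2\sqrt{RB}\le e^{RB}$ to get
\[
1\le2eB\sigma\,e^{2eRB}\le\sigma\,e^{1+7RB}.
\]
So $\delta>0$ forces $RB\ge(L-1)/7\ge L/14$, which proves part 2.
\end{proof}

\section{Proof of the Finite Sample Guarantee}\label{finiteproof}

\begin{proof}[Proof of Theorem \ref{finite}]
Let $\cM$ be the true model and $\tilde\cM$ the fitted one.

{\em Concentration. }
We have $\E\|\Gam^{-1/2}\by\|^2\le r+\min(r_v,n)$. Apply symmetrization and the contraction inequality for Rademacher averages \cite[Theorem 4.12]{lt} to $\cos-1$ and $\sin$, which are $1$-Lipschitz and vanish at zero. This gives
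\[
\E\sup_{\bxi'\Gam\bxi\le\rho^2}\Big|\frac1\alpha\sum_te^{\ii\bxi'\by_t}-\E e^{\ii\bxi'\by}\Big|\le C\rho\sqrt{\frac{r+\min(r_v,n)}\alpha}.
\]
Summing over the set $\bxi'\Gam\bxi\le1$ and the shells $4^{j-1}<\bxi'\Gam\bxi\le4^j$, $j\ge1$, we get $\E\dist(\cM)\le C\sqrt{(r+\min(r_v,n))/\alpha}$. Changing one sample changes $\dist(\cM)$ by at most $2/\alpha$. By the bounded differences inequality and the definition of $\tilde\cM$, with probability at least $1-n^{-10}$,
\[
\max\big(\dist(\cM),\dist(\tilde\cM)\big)\le\tau:=C\sqrt{dr_*/\alpha}.
\]
We work on this event and assume that the subspaces differ. In the notation of Appendix \ref{upper}, with $\tilde\lambda:=\E\tilde X^2$, we have for all real $s,\omega$
\begin{equation}\label{close}
|\Err(s,\omega)|\le\tau\big(2+(s+\theta\omega)^2+\tilde\lambda s^2+2\sigma^2(|s|+|\omega|)^2\big).
\end{equation}

{\em Bounding $\tilde\lambda$. }
Suppose that $\tilde\lambda>16$, and take $s=(\tilde\lambda d)^{-1/2}$. Then $|\varphi(s)\nu(s,0)|\ge1-s^2\ge1-1/(16d)$. By \eqref{amp}, $|s\tilde X|\le1$. Let $\tilde X^*$ be an independent copy of $\tilde X$. Since $\cos x\le1-x^2/3$ for $|x|\le2$,
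\[
|\tilde\varphi(s)|^2=\E\cos\big(s(\tilde X-\tilde X^*)\big)\le1-\frac2{3d}.
\]
Hence $|\tilde\varphi(s)|\le1-1/(3d)$ and $|\Err(s,0)|\ge1/(4d)$. But \eqref{close} gives $|\Err(s,0)|\le6\tau$, which is smaller by the assumption on $\alpha$. So $\tilde\lambda\le16$, and \eqref{close} becomes
\begin{equation}\label{close2}
|\Err(s,\omega)|\le C\tau(1+s^2)\qquad\text{for }s\in\RR,\ 0\le\omega\le\omega_0.
\end{equation}

{\em Part 1. }
Apply Lemma \ref{reallem} with $b=\sqrt d$ and $\Delta=Cd\tau$.

{\em Part 2. }
Let $T:=12\sqrt d$. We first extend \eqref{shift} to complex $s$ with $|s|\le T$, for $0\le\omega\le\omega_0$. The hypothesis on $R$ gives $\sigma Te^{RT}\le12(\sigma\sqrt d)^{1/2}\le1/8$. By \eqref{cplx}, the four noise factors are within $1/4$ of $1$ on this disc. In particular, $\chi$ is holomorphic on a neighborhood of it.

In both models $|\bu_1'\by|\le D:=4\sqrt d+R$. Multiply $x\mapsto e^{\ii sx}$ by a smooth cutoff that equals one on $[-D,D]$, vanishes outside $[-D-1,D+1]$, and has derivatives up to order four bounded by $C$. The product and its fourth derivative have $L^1$ norms at most $e^{C(d+R\sqrt d)}$. By Fourier inversion,
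\[
e^{\ii sx}=\int_\RR g_s(\zeta)e^{\ii\zeta x}d\zeta\quad\text{for }|x|\le D,\qquad\text{with }|g_s(\zeta)|\le\frac{e^{C(d+R\sqrt d)}}{1+\zeta^4}.
\]
Thus $\Err(s,\omega)=\int g_s(\zeta)\Err(\zeta,\omega)\,d\zeta$. By \eqref{close2}, inequality \eqref{shift} holds on the disc with $\Delta:=e^{C(d+R\sqrt d)}\tau$.

We now use the minimum modulus theorem \cite[Ch.~I, Theorem 11]{levin}: if $F$ is entire and $F(0)=1$, then $\log|F(z)|\ge-C\log\max_{|w|=2eT}|F(w)|$ for all $|z|\le T$ outside a family of discs whose radii sum to at most $T/8$. It gives a radius $\rho\in[T/2,T]$ such that $|\varphi|\ge e^{-Cd}$ on the circle $|s|=\rho$. By Lemma \ref{zeros} with $b=\sqrt d$, this circle encloses at least one zero of $\varphi$.

Let $0<h\le1$ satisfy $\theta>4\sigma h$, and take $\omega=h/\theta\le\omega_0$. On the circle, Taylor's theorem and \eqref{shift} give
\[
\Big|\frac h{\varphi(s)}\frac{d\varphi}{ds}(s)-\big(\chi(s)-1\big)\Big|\le e^{Cd}(h^2+\Delta).
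\]
Integrate around the circle. The integral of $\chi-1$ vanishes. By the argument principle, the first term integrates to $2\pi\ii h$ times a positive integer. Therefore $h\le K_0(h^2+\Delta)$, where $K_0=e^{Cd}$.

The value $h=4K_0\Delta$ is at most $1/(2K_0)$ by the assumption on $\alpha$, so it violates this inequality. Hence $\theta\le16K_0\sigma\Delta$, which is the stated bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{vn}
N.~Vaswani and P.~Narayanamurthy, ``Finite sample guarantees for PCA in non-isotropic and data-dependent noise,'' arXiv:1709.06255, 2017.

\bibitem{hetero}
A.~R. Zhang, T.~T. Cai, and Y.~Wu, ``Heteroskedastic PCA: Algorithm, optimality, and applications,'' {\em Ann. Statist.}, vol.~50, 2022.

\bibitem{reiersol}
O.~Reiers{\o}l, ``Identifiability of a linear relation between variables which are subject to error,'' {\em Econometrica}, vol.~18, 1950.

\bibitem{benmoshe}
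D.~Ben-Moshe, ``Identification of linear regressions with errors in all variables,'' arXiv:1404.1473, version of 2020.

\bibitem{gassiat}
\'E.~Gassiat, S.~Le~Corff, and L.~Leh\'ericy, ``Deconvolution with unknown noise distribution is possible for multivariate signals,'' {\em Ann. Statist.}, vol.~50, 2022; arXiv:2006.14226.

\bibitem{nghiem}
L.~Nghiem, M.~Byrd, and C.~Potgieter, ``Estimation in linear errors-in-variables models with unknown error distribution,'' arXiv:1812.00492.

\bibitem{nv}
P.~Narayanamurthy and N.~Vaswani, ``Fast robust subspace tracking via PCA in sparse data-dependent noise,'' arXiv:2006.08030, 2020.

\bibitem{klepper}
S.~Klepper and E.~E. Leamer, ``Consistent sets of estimates for regressions with errors in all variables,'' {\em Econometrica}, vol.~52, 1984.

\bibitem{erickson}
T.~Erickson, ``Restricting regression slopes in the errors-in-variables model by bounding the error correlation,'' {\em Econometrica}, vol.~61, pp.~959--969, 1993.

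\bibitem{chesher}
A.~Chesher, ``The effect of measurement error,'' {\em Biometrika}, vol.~78, 1991.

\bibitem{ez}
K.~S. Evdokimov and A.~Zeleneev, ``Simple estimation of semiparametric models with measurement errors,'' arXiv:2306.14311, version of 2026.

\bibitem{linnik}
Yu.~V. Linnik and I.~V. Ostrovskii, {\em Decomposition of Random Variables and Vectors}, Amer. Math. Soc., 1977.

\bibitem{koosis}
P.~Koosis, {\em The Logarithmic Integral I}, Cambridge Univ. Press, 1988.

\bibitem{lt}
M.~Ledoux and M.~Talagrand, {\em Probability in Banach Spaces}, Springer, 1991.

\bibitem{levin}
B.~Ya. Levin, {\em Distribution of Zeros of Entire Functions}, revised ed., Amer. Math. Soc., 1980.

\end{thebibliography}

\end{document}
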